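\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the asymptotics for infinite server queues\\ with Markov switching and fat tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ infinite server queues fed, at Poisson epochs, by batches that form a finite Markov chain. Service times are independent, with tails equivalent to $u^{-\alpha}$, $0<\alpha<1$. Rabehasaina found the limiting distribution of the queue content at a fixed time when the arrival rate, the switching probabilities and the service times are multiplied by $n^\gamma$, $n^{-\gamma}$ and $n^{-1}$ respectively, with $\gamma\ge\alpha$. We give a short proof of this theorem that uses no transforms and no differential equations. Given the switching process, the queue content is, up to a negligible term, a fixed linear combination of finitely many independent Poisson variables. One limit for their means then covers every regime. For $0<\gamma<\alpha$ we recover the known limits of the first two joint moments and extend them to all orders.
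\end{abstract}

\section{Introduction and notation}

\subsection{Model and related work}\label{sec:model}

Customers of an infinite server queue never wait, so the content of the queue is a sum of separate contributions, one for each arrival. In the model of Rabehasaina \cite{R18} these contributions are dependent, because the successive batch sizes form a Markov chain. The model also describes incurred but not reported claims in several branches of an insurance company.

Fix integers $k,K\ge1$ and put $\cS=\{0,\dots,K\}^k$. The model is built from three independent ingredients:
\begin{itemize}
\item a Poisson process $\{N_t,\ t\ge0\}$ of rate $\lambda>0$, with arrival times $T_1<T_2<\cdots$;
\item a Markov chain $X_i=(X_{i1},\dots,X_{ik})$, $i\ge0$, on $\cS$, with transition matrix $P$, started from a stationary distribution $\pi$;
\item iid copies $(L_{i1},\dots,L_{ik})$, $i\ge1$, of a vector $(L_1,\dots,L_k)$ with independent nonnegative entries.
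\end{itemize}
At time $T_i$, queue $j$ receives $X_{ij}$ customers, who all stay for the time $L_{ij}$. The content $Z(t)\in\N^k$ of the system therefore has entries
\begin{equation}\label{eq:Z}
Z_j(t)=\sum_{i=1}^{N_t}X_{ij}\,\ind_{[L_{ij}>t-T_i]},\qquad j=1,\dots,k.
\end{equation}

The main theorem of \cite{R18} gives two scaling limits for $Z(t)$. The proof there, which is the only one we know of, starts from a matrix differential equation for the Laplace transform, due to Rabehasaina and Woo \cite{RW20}. In each regime, the coefficients of a time changed equation are shown to converge in $L^1$, and a stability lemma based on Gronwall's inequality gives convergence of the solutions. The limit is then identified by the Feynman--Kac formula for a reversed inhomogeneous chain, a second time reversal and, in the critical regime, Campbell's formula.

We work with the random variables themselves, using two known ideas. The first is that an infinite server queue in an independent random environment has a Poisson content once the environment is given; see D'Auria \cite{D08} and, for the transient case, Jansen, Mandjes, De Turck and Wittevrongel \cite{JMDW15}. The second is that a queue with independent batches is a weighted sum of independent Poisson variables. This is due to Daw and Pender \cite{DP18} in steady state. Daw, Fralix and Pender \cite[Theorem 1]{DFP20} prove it at a fixed time by sorting the batches according to what remains of them, and we sort them in the same way.

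Neither idea applies to \eqref{eq:Z} as it stands, since the batches are dependent and the environment $X_{N_t}$ jumps at arrival times. What we add is the observation that, under the scaling of \cite{R18}, the arrivals split into two independent streams. One drives the environment and contributes a negligible amount to the content. The other has no effect on the environment, and both ideas apply to it. The splitting is an instance of the classical uniformization of Markov chains \cite{J53}.

We write $\be_1,\dots,\be_k$ for the unit vectors of $\R^k$, $|\cdot|$ for the maximum norm, $P'$ for the transpose of $P$, and
\[
\cS^*=\cS\setminus\{0\},\qquad Q=\lambda(P-I),\qquad \Delta_j=\diag(x_j,\ x\in\cS).
\]
The process $Y(u)=X_{N_u}$ is a continuous time Markov chain with generator $Q$. The symbols $\PP_x$ and $\E_x$ mean that the chain of batches starts from $x\in\cS$.

\subsection{Rescaling}

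Throughout the paper $\gamma>0$ and $\alpha\in(0,1)$ are fixed, and
\begin{equation}\label{eq:tail}
\PP(L_j>u)\sim u^{-\alpha},\qquad u\to\infty,\quad j=1,\dots,k.
\end{equation}
The $n$th model is \eqref{eq:Z} with $\lambda$, $P$ and $L_j$ replaced by
\[
\textbf{(S1)}\ \ \lambda_n=\lambda n^\gamma,\qquad
\textbf{(S2)}\ \ P_n=n^{-\gamma}P+(1-n^{-\gamma})I,\qquad
\textbf{(S3)}\ \ L^{(n)}_j=L_j/n.
\]
Its arrival process, chain of batches and content are $N^{(n)}$, $X^{(n)}$ and $Z^{(n)}$. We abbreviate
\[
Y^{(n)}(t)=X^{(n)}_{N^{(n)}_t},\qquad c_n=n^{\gamma-\alpha},\qquad \beta=\frac1{1-\alpha}.
\]
For a function $f:\N^k\to\R$ of at most polynomial growth we define the matrix
\[
M^{(n)}_f(t)=\Big[\E_x\Big(f\big(Z^{(n)}(t)\big)\,\ind_{[Y^{(n)}(t)=y]}\Big)\Big]_{(x,y)\in\cS^2}.
\]
The choices $f(z)=z_j$ and $f(z)=z_jz_{j'}$ give the joint moments $M^{(n)}_j(t)$ and $M^{(n)}_{jj'}(t)$.

\section{Statement of results and organization of paper}

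The first statement is the main theorem of \cite{R18}. In it, convergence of conditional distributions $\cD(\,\cdot\mid\cdot\,)$ means weak convergence for each value $x\in\cS$ of the conditioning variables.

\begin{theorem}[{\cite[Theorem 2]{R18}}]\label{th:main}
Let $\{\cX^\alpha(w),\ w\in[0,1]\}$ be the Markov chain on $\cS$ with initial distribution $\pi$ whose generator at time $w$ is $\beta(1-w)^{\beta-1}Q$. Let $\nu^\alpha_1,\dots,\nu^\alpha_k$ be Poisson processes of rate $\beta\lambda$, independent of each other and of $\cX^\alpha$. Fix $t\in[0,1]$ and put $a=1-t^{1-\alpha}$. The following hold as $n\to\infty$.
\begin{itemize}
\item \textbf{Fast arrivals.} For $\gamma>\alpha$,
\begin{equation}\label{eq:fast}
\cD\bigg(\Big(\frac{Z^{(n)}(t)}{n^{\gamma-\alpha}},\,Y^{(n)}(t)\Big)\,\bigg|\,X^{(n)}_0\bigg)
\longrightarrow
\cD\bigg(\Big(\beta\lambda\int_a^1\cX^\alpha(w)\,dw,\ \cX^\alpha(1)\Big)\,\bigg|\,\cX^\alpha(a)\bigg).
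\end{equation}
\item \textbf{Equilibrium.} For $\gamma=\alpha$,
\begin{equation}\label{eq:equi}
\cD\Big(\big(Z^{(n)}(t),\,Y^{(n)}(t)\big)\,\Big|\,X^{(n)}_0\Big)
\longrightarrow
\cD\bigg(\Big(\Big(\int_a^1\cX^\alpha_j(w)\,\nu^\alpha_j(dw)\Big)_{j\le k},\ \cX^\alpha(1)\Big)\,\bigg|\,\cX^\alpha(a)\bigg).
\end{equation}
\end{itemize}
\end{theorem}

The same argument treats the third regime. The three special cases at the end of the next theorem are \cite[Theorem 3]{R18}.

\begin{theorem}[Slow arrivals]\label{th:slow}
Let $0<\gamma<\alpha$ and $t\in[0,1]$. Let $f:\N^k\to\R$ have at most polynomial growth and satisfy $f(0)=0$. Put $F_j=\diag(f(x_j\be_j),\ x\in\cS)$. Then, as $n\to\infty$,
\begin{equation}\label{eq:slow}
n^{\alpha-\gamma}M^{(n)}_f(t)\longrightarrow\lambda\sum_{j=1}^k\int_0^t e^{(t-v)Q}F_j\,e^{vQ}\,\frac{dv}{v^\alpha}.
\end{equation}
In particular $n^{\alpha-\gamma}M^{(n)}_{jj'}(t)\to0$ for $j\ne j'$, while
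\[
n^{\alpha-\gamma}M^{(n)}_j(t)\to\lambda\int_0^t e^{(t-v)Q}\Delta_je^{vQ}\frac{dv}{v^\alpha},\qquad
n^{\alpha-\gamma}M^{(n)}_{jj}(t)\to\lambda\int_0^t e^{(t-v)Q}\Delta_j^2e^{vQ}\frac{dv}{v^\alpha}.
\]
\end{theorem}

Without the conditioning, the limits of Theorem \ref{th:main} can be written with a homogeneous chain. For this statement we discard any states outside the support of $\pi$, so that $\Delta_\pi=\diag(\pi(x))$ is invertible.

\begin{cor}[{\cite[Corollary 4]{R18}}]\label{cor}
Let $\cY$ be the Markov chain with initial distribution $\pi$ and generator $\widehat Q=\lambda(\Delta_\pi^{-1}P'\Delta_\pi-I)$, independent of the processes $\tilde\nu^\alpha_j(v)=\nu^\alpha_j(v^{1-\alpha})$. For fixed $t\in[0,1]$,
\[
\frac{Z^{(n)}(t)}{n^{\gamma-\alpha}}\xrightarrow{\ \cD\ }\lambda\int_0^t\cY(v)\frac{dv}{v^\alpha}\quad\text{if }\gamma>\alpha,
\qquad
Z^{(n)}(t)\xrightarrow{\ \cD\ }\Big(\int_0^t\cY_j(v)\,\tilde\nu^\alpha_j(dv)\Big)_{j\le k}\quad\text{if }\gamma=\alpha.
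\]
\end{cor}

Section \ref{sec:prelim} expresses $Z^{(n)}(t)$ through conditionally Poisson variables whose means, divided by $c_n$, converge. This part is the same for all $\gamma$. The regimes correspond to $c_n\to\infty$, $c_n=1$ and $c_n\to0$, and are read off in Sections \ref{sec:fast}, \ref{sec:equi} and \ref{sec:slow}. Section \ref{sec:remark} is a remark on convergence in distribution for slow arrivals.

\section{Proofs of Theorems \ref{th:main}, \ref{th:slow} and Corollary \ref{cor}}

All statements are trivial for $t=0$. We fix $t\in(0,1]$ and $x\in\cS$, and work under $\PP_x$ unless stated otherwise.

\subsection{Preliminary results}\label{sec:prelim}

We use the \emph{colouring theorem} \cite[Sections 5.1 and 5.2]{K93} in the following form. Suppose that the points of a Poisson process of rate $\mu$ on an interval independently receive colours from a finite set, a point at $u$ receiving colour $z$ with probability $q(u,z)$, measurable in $u$. Then the points of the different colours form independent Poisson processes with intensities $\mu\,q(u,z)\,du$.

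\begin{lemma}\label{lem}
The rescaled models can be constructed so that $Y^{(n)}=Y$ for every $n$ and
\begin{equation}\label{eq:dec}
Z^{(n)}(t)=R_n+\sum_{z\in\cS^*}z\,\Pi_n(z),
\end{equation}
where, for a nonrandom constant $C$ that does not depend on $n$:
\begin{enumerate}
\item[(i)] $|R_n|\le KB_n$ for a Poisson variable $B_n$ with mean at most $Cn^{-\alpha}$;
\item[(ii)] given the path $Y$, the $\Pi_n(z)$ are independent Poisson variables, whose means $m_n(z)$ satisfy $\sum_{z\in\cS^*}m_n(z)\le Cc_n$ and
\begin{equation}\label{eq:m}
\frac{m_n(z)}{c_n}\longrightarrow m(z):=\lambda\sum_{j=1}^k\int_0^t\ind_{[z=Y_j(t-v)\be_j]}\,\frac{dv}{v^\alpha}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Splitting the arrivals.} Colour the arrivals of $N^{(n)}$ independently, red with probability $n^{-\gamma}$ and blue otherwise. Let $X$ be an independent chain with matrix $P$, and set $X^{(n)}_i=X_{\rho_i}$, where $\rho_i$ is the number of red arrivals among the first $i$. At each step, $X^{(n)}$ moves according to $P$ with probability $n^{-\gamma}$ and otherwise stays where it is. It is therefore a Markov chain with matrix $P_n$. It is independent of the arrival times, because $X$ and the sequence of colours are. Adding independent service times gives the $n$th model.

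By the colouring theorem, the red arrivals form a Poisson process $N$ of rate $\lambda$. The blue ones form a Poisson process of rate $\lambda(n^\gamma-1)$, independent of $(N,X)$. The law of $(N,X)$ does not depend on $n$, so we may use the same pair for all $n$. Then $Y^{(n)}(u)=X_{N_u}=Y(u)$, and an arrival at time $u$ brings the batch $Y(u)$.

\smallskip\noindent
\textbf{Step 2: Sorting the batches.} What remains at time $t$ of a batch $y$ that arrived at time $t-v$ equals $z$ with probability
\[
q_n(y,v,z)=\PP\Big(\big(y_j\ind_{[L_j>nv]}\big)_{j\le k}=z\Big).
\]
By \eqref{eq:tail}, $C_0=\sup_{u>0}u^\alpha\sum_j\PP(L_j>u)$ is finite, and
\begin{equation}\label{eq:dom}
\sum_{z\in\cS^*}q_n(y,v,z)\le\PP\big(\max_jL_j>nv\big)\le C_0(nv)^{-\alpha}.
\end{equation}
Put $C=\lambda C_0\int_0^tv^{-\alpha}dv$, which is finite because $\alpha<1$.

Let $R_n$ be the contribution of the red arrivals to $Z^{(n)}(t)$. Let $B_n$ count the red arrivals in $[0,t]$ for which at least one of the $k$ service times is still running at time $t$. Then $|R_n|\le KB_n$, and the colouring theorem and \eqref{eq:dom} give (i).

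Let $\Pi_n(z)$ count the blue arrivals in $[0,t]$ of which exactly $z$ remains at time $t$, so that \eqref{eq:dec} holds. The blue arrivals and their service times are independent of $Y$. Given $Y$, the colouring theorem thus shows that the $\Pi_n(z)$ are independent and Poisson, with means $m_n(z)$ given by
\begin{equation}\label{eq:mn}
\frac{m_n(z)}{c_n}=\lambda(1-n^{-\gamma})\int_0^tn^\alpha q_n\big(Y(t-v),v,z\big)\,dv.
\end{equation}
The bound in (ii) follows from \eqref{eq:dom}.

\smallskip\noindent
\textbf{Step 3: The limit of the means.} Fix $v>0$. By \eqref{eq:tail} and independence, the probability that $L_j$ is the only one of $L_1,\dots,L_k$ to exceed $nv$ is equivalent to $(nv)^{-\alpha}$. In that case what remains of $y$ is $y_j\be_j$. The probability that two or more of them exceed $nv$ is $O(n^{-2\alpha})$. Hence
\[
n^\alpha q_n(y,v,z)\longrightarrow v^{-\alpha}\sum_{j=1}^k\ind_{[z=y_j\be_j]},\qquad y\in\cS,\ z\in\cS^*.
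\]
By \eqref{eq:dom}, dominated convergence applies in \eqref{eq:mn} and gives \eqref{eq:m}.
\end{proof}

The chain $\cX^\alpha$ is $Y$ run on another clock; the power change of time used here is that of \cite{R18}. The function $\tau(w)=t-(1-w)^\beta$ is an increasing bijection from $[a,1]$ onto $[0,t]$. So $Y\circ\tau$ is a Markov chain that starts from $x$ at time $a$ and has generator $\tau'(w)Q=\beta(1-w)^{\beta-1}Q$. It has the law of $\cX^\alpha$ on $[a,1]$ given $\cX^\alpha(a)=x$, and we take $\cX^\alpha=Y\circ\tau$ from now on. In particular
\[
\cX^\alpha(1)=Y(t)=Y^{(n)}(t).
\]
Since $\alpha\beta=\beta-1$, the substitution $v=(1-w)^\beta$ turns \eqref{eq:m} into
\begin{equation}\label{eq:mX}
m(z)=\beta\lambda\sum_{j=1}^k\int_a^1\ind_{[z=\cX^\alpha_j(w)\be_j]}\,dw.
\end{equation}

\subsection{Case $\gamma>\alpha$: fast arrivals}\label{sec:fast}

Here $c_n\to\infty$. The variance of a Poisson variable equals its mean, so Lemma \ref{lem}(ii) and bounded convergence give
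\[
\E_x\bigg[\Big(\frac{\Pi_n(z)}{c_n}-m(z)\Big)^2\bigg]\le\frac C{c_n}+\E_x\bigg[\Big(\frac{m_n(z)}{c_n}-m(z)\Big)^2\bigg]\longrightarrow0.
\]
By Lemma \ref{lem}(i), $\PP_x(R_n\ne0)\to0$. It follows from \eqref{eq:dec}, \eqref{eq:m} and \eqref{eq:mX} that, in probability,
\begin{equation}\label{eq:lln}
\frac{Z^{(n)}(t)}{c_n}\longrightarrow\sum_{z\in\cS^*}z\,m(z)=\lambda\int_0^tY(t-v)\frac{dv}{v^\alpha}=\beta\lambda\int_a^1\cX^\alpha(w)\,dw.
\end{equation}
As $Y^{(n)}(t)=\cX^\alpha(1)$ for all $n$, this proves \eqref{eq:fast}.\qed

\subsection{Case $\gamma=\alpha$: equilibrium}\label{sec:equi}

Here $c_n=1$, so $m_n(z)\to m(z)$. Take the $\nu^\alpha_j$ independent of $Y$ and define, for $z\in\cS^*$,
\begin{equation}\label{eq:Pi}
\Pi(z)=\sum_{j=1}^k\int_a^1\ind_{[z=\cX^\alpha_j(w)\be_j]}\,\nu^\alpha_j(dw),
\quad\text{so that}\quad
\sum_{z\in\cS^*}z\,\Pi(z)=\Big(\int_a^1\cX^\alpha_j(w)\,\nu^\alpha_j(dw)\Big)_{j\le k}.
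\end{equation}
For $1\le r\le K$, the variable $\Pi(r\be_j)$ counts the points of $\nu^\alpha_j$ in $\{w\in[a,1]:\cX^\alpha_j(w)=r\}$, and all other $\Pi(z)$ vanish. For each $j$ these sets are disjoint. Given $Y$, the $\Pi(z)$ are therefore independent Poisson variables, with means $m(z)$ by \eqref{eq:mX}.

Poisson probabilities are continuous in the mean. Hence, given $Y$, the law of the vector $(\Pi_n(z))_{z\in\cS^*}$ converges to that of $(\Pi(z))_{z\in\cS^*}$. Averaging over $Y$, we get for every bounded function $h$ on $\N^k\times\cS$
\[
\E_x\,h\Big(\sum_{z\in\cS^*}z\,\Pi_n(z),\,Y(t)\Big)\longrightarrow\E_x\,h\Big(\sum_{z\in\cS^*}z\,\Pi(z),\,Y(t)\Big).
\]
Since $\PP_x(R_n\neq0)\to0$ and $Y^{(n)}(t)=Y(t)=\cX^\alpha(1)$, this proves \eqref{eq:equi} and completes the proof of Theorem \ref{th:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
Average over $x$ with weights $\pi(x)$. The identity $\pi(x)e^{uQ}(x,y)=\pi(y)e^{u\widehat Q}(y,x)$ shows that $Y(t-\cdot)$ has the finite dimensional distributions of $\cY$ on $[0,t]$. We may therefore take $\cY(v)=Y(t-v)$ outside the finitely many jump times. The first claim is then contained in \eqref{eq:lln}. For the second, replace $\cX^\alpha$, $\nu^\alpha_j$ and $[a,1]$ in \eqref{eq:Pi} by $\cY$, $\tilde\nu^\alpha_j$ and $[0,t]$. The intensity of $\tilde\nu^\alpha_j$ is $\lambda v^{-\alpha}dv$, so by \eqref{eq:m} the conditional means are again $m(z)$, and the argument above applies.
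\end{proof}

\subsection{Proof of Theorem \ref{th:slow}: slow arrivals}\label{sec:slow}

Here $c_n\to0$, and the main contribution comes from a single blue batch. Choose $b>0$ and $p\ge1$ such that $|f(z)|\le b|z|^p$ on $\N^k$. Put
\[
A_n=\sum_{z\in\cS^*}\Pi_n(z),\qquad
\varepsilon_n=f\big(Z^{(n)}(t)\big)-\sum_{z\in\cS^*}f(z)\,\Pi_n(z).
\]
By \eqref{eq:dec}, $|\varepsilon_n|\le2bK^p(A_n+B_n)^p$, and $\varepsilon_n=0$ when $B_n=0$ and $A_n\le1$. In all other cases $A_n\ge2$ or $A_n\le B_n$. Consequently
\[
|\varepsilon_n|\le2b(2K)^p\big(A_n^p\,\ind_{[A_n\ge2]}+B_n^p\big).
\]
A Poisson variable $\xi$ with mean $\theta\le1$ satisfies $\E(\xi^p\ind_{[\xi\ge\ell]})\le\theta^\ell\sum_{i\ge1}i^p/i!$ for $\ell=1,2$. Apply this, for large $n$, to $B_n$ with $\ell=1$, and to $A_n$ given $Y$ with $\ell=2$. Lemma \ref{lem} yields
\[
\E_x|\varepsilon_n|=O(c_n^2+n^{-\alpha})=o(c_n),
\]
because $n^{-\alpha}/c_n=n^{-\gamma}\to0$. By \eqref{eq:m}, bounded convergence and $f(0)=0$,
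\begin{align*}
\frac1{c_n}\E_x\Big(f\big(Z^{(n)}(t)\big)\ind_{[Y(t)=y]}\Big)
&=\sum_{z\in\cS^*}f(z)\,\E_x\Big(\frac{m_n(z)}{c_n}\ind_{[Y(t)=y]}\Big)+o(1)\\
&\longrightarrow\lambda\sum_{j=1}^k\int_0^t\E_x\Big(f\big(Y_j(t-v)\be_j\big)\ind_{[Y(t)=y]}\Big)\frac{dv}{v^\alpha}.
\end{align*}
By the Markov property at time $t-v$, the last expectation is the $(x,y)$ entry of $e^{(t-v)Q}F_je^{vQ}$. This proves \eqref{eq:slow}.

For $f(z)=z_j$ or $f(z)=z_j^2$, the matrix $F_j$ is $\Delta_j$ or $\Delta_j^2$, and $F_\ell=0$ for $\ell\ne j$. For $f(z)=z_jz_{j'}$ with $j\ne j'$, all the $F_\ell$ vanish. This gives the three special cases.\qed

\section{A remark on the limiting distribution when $\gamma<\alpha$}\label{sec:remark}

For slow arrivals, \cite{R18} leaves aside the convergence in distribution of a normalized version of $Z^{(n)}(t)$. Theorem \ref{th:slow} with $f(z)=\ind_{[z\ne0]}$ gives $\PP(Z^{(n)}(t)\ne0)=O(n^{\gamma-\alpha})$. Thus $b_nZ^{(n)}(t)\to0$ in probability for every sequence of constants $b_n$, and no multiplicative normalization has a nonzero limit.

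A nonzero limit does appear if we condition on the system being nonempty. Let $t\in(0,1]$, start the chain from $\pi$, and assume $\pi(0)<1$. Multiplying \eqref{eq:slow} by $\pi$ on the left and summing over $y$ gives
\[
n^{\alpha-\gamma}\,\E f\big(Z^{(n)}(t)\big)\longrightarrow\beta\lambda t^{1-\alpha}\sum_{\ell=1}^k\sum_{x\in\cS}\pi(x)f(x_\ell\be_\ell).
\]
Taking the ratio of the cases $f(z)=\ind_{[z=r\be_j]}$ and $f(z)=\ind_{[z\ne0]}$, we obtain
\[
\PP\big(Z^{(n)}(t)=r\be_j\ \big|\ Z^{(n)}(t)\ne0\big)\longrightarrow
\frac{\pi\{x:x_j=r\}}{\sum_{\ell=1}^k\pi\{x:x_\ell\ne0\}},\qquad 1\le j\le k,\quad 1\le r\le K.
\]
These limits add up to one, so they determine the limiting conditional distribution.

\end{document}
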